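# Designing finite-window sensors that verify long-run behavior and respect privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors that monitor an agent may be required to tell some behaviors apart (discrimination) and to let one behavior pass for another (conflation). Phatak and Shell showed that choosing such sensors from a given catalog is PSPACE-complete. This paper asks when the requirements can be met if the sensor may be designed freely. We treat long-run behaviors, given as regular safety properties of bi-infinite walks, and sensors whose reading at each step depends on a finite window of recent moves.

We prove that a sensor exists exactly when the strongly connected components of the behaviors admit a certain preorder. For sensors that may use noise, this holds without further restriction. For noise-free sensors, it holds provided that every component which is a simple cycle is isolated. In both cases a window of polynomial length suffices, and existence is $\Sigma_2^P$-complete.

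When every behavior is strongly connected, the problem is solvable in polynomial time. If, in addition, no covering behavior is a simple cycle, then noise-free window sensors meet every set of these requirements that any mechanism can meet. Memoryless hardware is very different: for strongly connected behaviors, selection remains PSPACE-hard and free placement is undecidable.

## I. Introduction

Systems for assisted living, surveillance and fault diagnosis must learn enough about an agent to do their job, and they should learn little else. Phatak and Shell [1] expressed both demands as constraints between itineraries. A discrimination constraint says that two itineraries never produce the same readings. A conflation constraint says that whatever the first itinerary produces, the second could have produced too. Their problem is to select a suitable subset of some available sensors. When no subset works, a basic question remains: are the requirements contradictory, or is the catalog too poor?

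Consider Ines, who lives alone in a house with a garden. Her doctor wants to distinguish an *active* life, in which she visits the garden regularly, from a *housebound* one, spent between bedroom and bathroom. Ines wants her use of the kitchen kept private. She asks that any movements whatever be explicable by movements that avoid the kitchen. She might instead have asked that they be explicable as housebound. That second request is hopeless, since an active life would then have to look housebound. The first leads to no such contradiction, but that alone does not supply a sensor.

We show that, for recurring behaviors like these, a sensor exists whenever no such contradiction can be derived. The theorem extends to itineraries that pass through several stages, with a criterion that we call a *cover order*.

Our setting differs from that of [1]. Walks are bi-infinite, and itineraries are safety properties given by deterministic automata. A *window sensor* sees the last $W$ edges and gives one reading per step. A *routine* is a strongly connected itinerary, and a *bare cycle* is a strongly connected component that offers no choice of move. The results are as follows.

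- **Criterion (Theorem 1).** If every bare cycle is isolated from the other components, a noise-free window sensor exists if and only if a cover order does. A polynomial window suffices.
- **Noise (Theorem 2).** With one condition dropped, the criterion characterizes noisy window sensors on all instances. For routines where no cover is a bare cycle, neither noise nor unbounded memory makes any further instance feasible.
- **Complexity (Theorem 3).** Both design problems are $\Sigma_2^P$-complete, and both are polynomial for routines.
- **Memoryless hardware (Theorem 4).** It is undecidable, even for routines, whether the constraints can be met by placing any number of memoryless sensors along the edges.

## II. Related works

Sensor selection against an itinerary was introduced in [2] and extended to privacy in [1]. Conflation is a form of opacity [3]. Opacity has been enforced by static and dynamic masks [4], by edit functions that preserve utility [5], and by hiding signals during reactive synthesis [6]. Nondeterministic enforcement can be strictly stronger than deterministic enforcement [7]. We know of no earlier characterization of the mixed families of constraints that window sensors can satisfy.

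In symbolic dynamics [8], our itineraries are sofic shifts and our sensors are sliding block codes. The construction borrows Krieger's markers [9] and Boyle's method [10] of coding a subsystem onto a target of low entropy and then extending the code. Later work treats maps from general sofic shifts [11] and embeddings through a given code [12]. Those results concern a prescribed target or code. Here the targets are unknown, and one code must serve many shifts, which may overlap and be reducible.

Lemma 5 follows the subshift test of Cai and Frongillo [13]. Markers are chosen by the ruling-set procedure of Awerbuch, Goldberg, Luby and Plotkin [14]. Our comparison of chains resembles the inclusion test for downward-closed languages [15].

The closest precedent for Theorem 4 is due to André, Arcile and Lefaucheux [16]. They derive from Hilbert's tenth problem the undecidability of finding timing parameters that make a one-clock automaton opaque. Obtaining multiplication from least common multiples goes back to Robinson [17].

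## III. Problem statement and definitions

**Definition 1 (World graph).** A world graph is a finite directed multigraph with edge set $E$. A walk is a sequence $x\in E^{\mathbb Z}$ of consecutive edges.

**Definition 2 (Itinerary).** An itinerary $\mathcal I$ is a finite, partial, deterministic automaton over $E$ whose paths spell paths of the world graph. It has no initial or accepting states. A *run* is a bi-infinite path, and $X(\mathcal I)$ is the set of walks spelled by runs.

Throughout, $|E|\ge2$, and $n\ge3$ bounds the total number of states in all the itineraries of an instance.

**Definition 3 (Phases).** A *phase* is a strongly connected component of an itinerary that contains a transition. We regard it as an itinerary in its own right.

- A phase is a *bare cycle* if each of its states has exactly one outgoing transition within it. Otherwise it is *flexible*.
- A phase is *isolated* if it neither reaches nor is reached from another phase.
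- Phases $C$ and $D$ *meet* if $X(C)\cap X(D)\neq\varnothing$.
- A *chain* is a finite sequence of phases of one itinerary, each equal to or reachable from its predecessor.
- A *routine* is an itinerary that is a single phase.

A transition between different strongly connected components is a *crossing*. Every path has fewer than $n$ crossings, and a nonempty path without crossings lies in one phase.

**Definition 4 (Window sensor).** A window sensor is a map $\varphi:E^W\to\Gamma$, for some $W\ge1$ and finite set $\Gamma$. The *signature* of $x$ is given by $\beta(x)_t=\varphi(x_{t-W+1}\cdots x_t)$. We put $\mathrm{Sig}(\mathcal I)=\beta(X(\mathcal I))$.

Both $X(\mathcal I)$ and $\mathrm{Sig}(\mathcal I)$ are compact and shift-invariant. Hence a sequence belongs to either set as soon as each of its finite factors occurs in some member.

**Definition 5 (Discernment designation, after [1]).** A designation $\Delta$ is a finite set of itineraries with constraints of two kinds. A sensor satisfies

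- the *discrimination* constraint $[\mathcal I,\mathcal J]$ if $\mathrm{Sig}(\mathcal I)\cap\mathrm{Sig}(\mathcal J)=\varnothing$;
- the *conflation* constraint $(\mathcal I,\mathcal J)$ if $\mathrm{Sig}(\mathcal I)\subseteq\mathrm{Sig}(\mathcal J)$. We call $\mathcal J$ the *cover*.

> **Decision Problem: Window sensor design (WSD)**
>
> *Input:* A world graph and a designation $\Delta$ in which every bare cycle is isolated.
>
> *Output:* Whether some window sensor satisfies all the constraints of $\Delta$.

The input places no bound on $W$, so even decidability needs an argument.

## IV. Cover orders

A sensor orders the phases according to which can pass for which. The next definition lists properties that such an order must have.

**Definition 6 (Cover order).** A cover order for $\Delta$ is a preorder $\preceq$ on the set of all its phases such that:

- **(C1)** If $X(C)\subseteq X(D)$, then $C\preceq D$.
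- **(C2)** If $[\mathcal I,\mathcal J]$ is a constraint, then no phase that is $\preceq$ a phase of $\mathcal I$ meets a phase that is $\preceq$ a phase of $\mathcal J$.
- **(C3)** If $(\mathcal I,\mathcal J)$ is a constraint, then for every chain $C_1,\dots,C_k$ of $\mathcal I$ there is a chain $D_1,\dots,D_k$ of $\mathcal J$ with $C_i\preceq D_i$ for all $i$.
- **(C4)** If $R$ is a bare cycle, $C\preceq R$, and $C$ meets $D$, then $R\preceq D$.

**Lemma 1.** *If a window sensor satisfies $\Delta$, then $\Delta$ has a cover order.*

*Proof.* Put $C\preceq D$ when $\mathrm{Sig}(C)\subseteq\mathrm{Sig}(D)$. Conditions (C1) and (C2) are immediate.

For (C4), note that $\mathrm{Sig}(R)$ is a single shift orbit. A walk in $X(C)\cap X(D)$ has its signature in both $\mathrm{Sig}(R)$ and $\mathrm{Sig}(D)$. So $\mathrm{Sig}(D)$ contains the whole orbit.

For (C3), suppose $C\not\preceq D$. Then some word readable in $C$ yields, as the window slides across it, a string of readings that occurs in no signature of $D$. Join these words, over all such $D$, into one word $w_C$ that is readable in $C$ and has length at least $W$.

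Given a chain $C_1,\dots,C_k$ of $\mathcal I$, take a run that reads $w_{C_1}$ on $n$ disjoint time intervals, then $w_{C_2}$ on $n$ more, and so on. Some run of $\mathcal J$ has the same signature. For each $i$, that run has no crossing during one of the $n$ intervals of $w_{C_i}$, so it spends this interval in one phase $D_i$. The readings of $w_{C_i}$ then occur in a signature of $D_i$, which gives $C_i\preceq D_i$. The phases $D_1,\dots,D_k$ form a chain. ∎

For the converse we build a sensor whose readings are lists of candidate phases.

**Definition 7 (Label).** Fix a cover order. For a set $\tau$ of phases, let ${\uparrow}\tau=\{D: C\preceq D\text{ for some }C\in\tau\}$. A *label* is a set ${\uparrow}\tau$ where the members of $\tau$ meet pairwise. The set $\tau$ may be empty.

**Lemma 2.** *(a) No label contains phases from both itineraries of a discrimination constraint. (b) The only label containing a bare cycle $R$ is ${\uparrow}\{R\}$.*

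*Proof.* Part (a) follows from (C2). For (b), let $R\in{\uparrow}\tau$, so that $C\preceq R$ for some $C\in\tau$. Every $D\in\tau$ meets $C$, so $R\preceq D$ by (C4). Thus ${\uparrow}\tau\subseteq{\uparrow}\{R\}\subseteq{\uparrow}\tau$. ∎

## V. Sensor description

Fix a cover order. The sensor divides time into long intervals and displays one label on each. Its output changes so slowly that a flexible phase has time to spell out, through its own moves, any admissible label and the moment at which to display it. The sensor obeys these messages, and this supplies the covering walks.

### A. Background and preliminaries

**Lemma 3 (Fine and Wilf [18]).** *A word with periods $p$ and $p'$ and length at least $p+p'$ has period $\gcd(p,p')$.*

**Lemma 4.** *Two phases that read a common word of length $n^2$ meet. Meeting is decidable in polynomial time.*

*Proof.* The phases meet exactly when their product automaton has a cycle. That automaton has at most $n^2$ states. ∎

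For states $q$ of $D$ and $r$ of $C$, write $q\sqsubseteq r$ if every word readable in $D$ from $q$ is readable in $C$ from $r$.

**Lemma 5 (cf. [13]).** *(a) $X(D)\subseteq X(C)$ if and only if $q\sqsubseteq r$ for some such pair. (b) From any state of $D$ one can read, within $D$, a word of length at most $n^3$ that is readable in a phase $C$ only if $X(D)\subseteq X(C)$. The test and the word are computable in polynomial time.*

*Proof.* Every word readable in $D$ is a suffix of one readable from $q$. So $q\sqsubseteq r$ gives the inclusion.

Suppose there is no such pair. Start anywhere in $D$ and put a token on each state of $C$. A search in the product automaton finds a continuation in $D$, of length at most $|D||C|$, that a chosen token cannot follow. Move the tokens along it, discard those that fail, and repeat. After at most $|D||C|^2$ letters no token remains, so the word is not readable in $C$. This proves (a).

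For (b), treat each $C$ with $X(D)\not\subseteq X(C)$ in turn. The total length is at most $|D|\sum_C|C|^2\le n^3$. ∎

### B. Messages

Put $P=2n^3$.

**Lemma 6.** *Each flexible phase $D$ can be given two words $u_D,v_D$, called its* blocks, *with the following properties.*

1. *They have the same length, between $2$ and $P$, and different first letters.*
2. *Either block is readable in a phase $C$ only if $X(D)\subseteq X(C)$.*
3. *Every concatenation of blocks is readable in $D$ from a fixed* entry state.
4. *Phases with the same set of walks have the same blocks.*

*Proof.* Choose one representative $D$ for each set of walks. Let $q$ be a state with two outgoing transitions in $D$, whose letters differ by determinism. Let $\alpha$ be a loop at $q$ that begins with the first transition and contains a word from Lemma 5(b). Let $\alpha'$ be a loop at $q$ that begins with the second. We can take $|\alpha\alpha'|\le n^3+3n\le P$. Put $u_D=\alpha\alpha'$ and $v_D=\alpha'\alpha$, with entry state $q$.

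If $X(D')=X(D)$, Lemma 5(a) gives a pair $q'\sqsubseteq r'$ with $q'$ in $D$ and $r'$ in $D'$. Following a path from $q'$ to $q$ carries $r'$ to a state $r$ with $q\sqsubseteq r$. This $r$ is the entry state of $D'$. ∎

Fix an integer $m\ge P$. The choice $m=P$ suffices everywhere except in Proposition 1. Put
$$\mu=n(2m+4)P,\qquad N=4\mu .$$
Then $N\ge n^4$ and $\mu\ge4P+n$. Also $n+\lceil\log_2N\rceil\le m$, because $N\le12m^3$, $n\le m/18$ and $m\ge54$.

Write $u,v$ for the blocks of $D$, and let $\bar0=uv$ and $\bar1=vu$. For $z\in\{0,1\}^m$, the word
$$F_D(z)=uuuv\,\bar z_1\cdots\bar z_m$$
is a *frame* of $D$. Its length exceeds $2P$. A *$D$-text* is a concatenation of frames of $D$ and copies of $uv$.

**Lemma 7.** *If a frame of $D'$ occurs in a $D$-text, then $X(D')=X(D)$, and the occurrence is one of the frames from which the text was assembled.*

*Proof.* The occurrence is readable in both phases. It contains a block of $D'$, and it is long enough to contain a block of $D$. By Lemma 6, the phases have the same walks and the same blocks. Let $\pi$ be the block length.

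Call a position of the text *fresh* if its letter differs from the letter $\pi$ places earlier. If the occurrence starts at $s$, then $s+3\pi$ is fresh and the preceding $\pi$ positions are not. The block of the text containing $s+3\pi$ therefore differs from the previous block, so its first position is fresh. That position can only be $s+3\pi$.

Hence the occurrence is aligned with the blocks of the text. In a concatenation of $uuuv$, $uv$ and $vu$, the block pattern $uuuv$ appears only where it was placed. ∎

A *message* of $D$ is a word $F_D(z)^n$ in which $z$, padded with zeros, records

- a set $\tau$ of pairwise meeting phases with $D\in{\uparrow}\tau$, and
- an offset $o$ with $0\le o<N$.

The label of the message is ${\uparrow}\tau$, and its length is at most $\mu$. A message that starts at time $s$ *requests* the time $s-o$.

### C. Markers and readings

Let $x\in E^{\mathbb Z}$. Call a time $t$ *irregular* if the word $x_{[t,t+2N)}$ has no period less than $N$. The *name* of $t$ is this word, written with $b=2N\lceil\log_2|E|\rceil$ bits. *Markers* are chosen as follows.

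1. Accept each requested time that has no other requested time at distance less than $N$.
2. Take as candidates the irregular times at distance at least $N$ from every accepted time.
3. For $i=1,\dots,b$, simultaneously delete every remaining candidate whose name has $i$th bit 1 and which is at distance less than $N$ from a remaining candidate with $i$th bit 0.
4. The markers are the accepted times and the remaining candidates.

The markers cut $\mathbb Z$ into *gaps* $[t,t')$, which may be infinite. Put $H=bN$ and $K=2H+n^2N$. A gap is *short* if its length is at most $K$, and *long* otherwise. The *core* of a long gap consists of its times at distance at least $H$ from all markers. It is an interval of at least $n^2N$ times.

**Lemma 8.** *Every gap has length at least $N$. On the core of a long gap, $x$ agrees with a periodic sequence $\tilde x$ of period less than $N$. The word $x_{[t,t+2N)}$ at any core time $t$ determines $\tilde x$.*

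*Proof.* Two irregular times at distance $d$, with $0<d<N$, have different names, since equal names would give the period $d$. They cannot both survive a round in which their bits differ. Together with steps 1 and 2, this proves the first claim.

A candidate deleted in round $i$ is at distance less than $N$ from one that survives that round. So every irregular time is at distance less than $H$ from a marker, and no core time is irregular.

The words at consecutive core times overlap in $2N-1$ letters. Let $p,p'<N$ be their least periods. By Lemma 3, the overlap has period $\gcd(p,p')$, and hence so do both words. Thus $p=p'$, and one period holds throughout the core. ∎

Each gap receives a label by one of three rules.

- **(L1)** If the gap is short and its first $N$ letters contain a message, use the label of the leftmost one.
- **(L2)** If the gap is short and those letters contain no message, take from them $n^2$ consecutive parts of length $\lfloor N/n^2\rfloor$. By determinism, at most $n$ paths in the itineraries read all $N$ letters, and each has fewer than $n$ crossings. So in some part none of these paths has a crossing. Use ${\uparrow}\tau$, where $\tau$ is the set of phases that can read the first such part. These phases meet pairwise by Lemma 4.
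- **(L3)** If the gap is long, use ${\uparrow}\{C:\tilde x\in X(C)\}$.

The reading at time $t$ is the label of the gap containing $t$.

Whether a time is a marker depends only on letters within distance $H+4N$. Whether the gap of $t$ is short depends only on markers within distance $K+1$. If it is long, a core time lies within distance $H$ of $t$. So the reading depends only on letters within distance $O(N^2\log|E|)$, and it is computable in time polynomial in $N$ and the input size. Delaying all readings by that distance gives a window sensor. The delay leaves every set $\mathrm{Sig}(\mathcal I)$ unchanged, so we ignore it.

### D. Correctness

Let $Y(\mathcal I)$ be the set of label sequences $y$ for which $\mathbb Z$ can be partitioned into intervals of length at least $N$, each assigned a phase of $\mathcal I$, so that:

- on each interval, $y$ is constant and contains the assigned phase;
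- the phase of a later interval is equal to or reachable from that of an earlier one.

We show that $\mathrm{Sig}(\mathcal I)=Y(\mathcal I)$.

**Lemma 9.** *During every gap, every run spelling $x$ visits a phase that belongs to the gap's label. Hence $\mathrm{Sig}(\mathcal I)\subseteq Y(\mathcal I)$.*

*Proof.* Under (L1), let the message be of $D$. The run reads one of its $n$ frames without a crossing, inside a phase $C$. By Lemma 6 and (C1), $D\preceq C$. The label contains $D$, so it contains $C$.

Under (L2), the run reads the chosen part inside one phase, which then belongs to $\tau$.

Under (L3), the core contains $n$ disjoint stretches of $nN$ steps, and the run spends one of them in a single phase $C$. Let $p<N$ be the period. Two of the states reached after $0,p,\dots,np$ steps of that stretch coincide. The resulting loop shows that $\tilde x\in X(C)$.

The gaps, with these phases assigned, form the required partition. ∎

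**Lemma 10.** *If every bare cycle of $\mathcal I$ is isolated, then $Y(\mathcal I)\subseteq\mathrm{Sig}(\mathcal I)$.*

*Proof.* Let $y\in Y(\mathcal I)$. Suppose first that some interval is assigned a bare cycle $R$. By isolation every interval is assigned $R$, so $y$ is constantly ${\uparrow}\{R\}$ by Lemma 2(b). By Lemmas 9 and 2(b), this is the signature of any walk in $X(R)$.

Now suppose that all assigned phases are flexible. Subdivide so that the intervals are $[t_j,t_{j+1})$, for $j\in\mathbb Z$, with lengths in $[N,2N)$. Let the $j$th have phase $D_j$ and label ${\uparrow}\tau_j$.

Fix $j_0$. We build a run that stays in $D_{j_0}$ before time $t_{j_0}$ and is at its entry state at that time. For each $j\ge j_0$, starting from the entry state of $D_j$ and using its blocks, the run does the following.

1. It reads the fewest copies of $uv$ that fill at least $\mu$ steps.
2. It reads the message of $D_j$ that records $\tau_j$ and requests $t_j$.
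3. It reads copies of $uv$ until the time is at least $t_{j+1}$.
4. It follows a shortest path, called a *junction*, to the entry state of $D_{j+1}$.

Step 1 begins in $[t_j,t_j+2P+n)$. The message therefore starts before $t_j+2\mu$, so its offset is legal, and it ends before $t_j+3\mu$. Thus it lies in the first $N$ letters of its interval, and step 3 lasts at least $\mu$ steps.

We claim that no other message starts at or after $t_{j_0}$. Steps 1–3 spell a $D_j$-text with exactly $n$ frames, so by Lemma 7 a message inside this text is the intended one. Any other message would overlap or straddle a junction. Having length at most $\mu$, it would lie within the junction and the two adjacent stretches of copies of $uv$. A junction is shorter than a frame, so one of the message's $n\ge3$ frames would lie entirely within such a stretch. This contradicts Lemma 7.

Messages that start before $t_{j_0}$ request only times before $t_{j_0}$. So each $t_j$ with $j>j_0$ is accepted. Every time from $t_{j_0+1}$ onward is at distance less than $N$ from one of these, so there are no other markers in that range. By (L1), the signature agrees with $y$ from $t_{j_0+1}$ onward. Since $j_0$ was arbitrary, every finite factor of $y$ occurs in a signature of $\mathcal I$, and so $y\in\mathrm{Sig}(\mathcal I)$. ∎

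**Theorem 1.** *Suppose every bare cycle of $\Delta$ is isolated. Then a window sensor satisfying $\Delta$ exists if and only if $\Delta$ has a cover order.*

*Given a cover order, one can construct in polynomial time a satisfying sensor with a window of polynomial length and readings computable in polynomial time. Its reading consists of one bit for each discrimination constraint $[\mathcal I,\mathcal J]$, and that bit is always 1 on $\mathcal I$ and always 0 on $\mathcal J$.*

*Proof.* Necessity is Lemma 1. For sufficiency take $m=P$. Lemmas 9 and 10 give $\mathrm{Sig}(\mathcal I)=Y(\mathcal I)$ for every itinerary.

Let $(\mathcal I,\mathcal J)$ be a constraint and $y\in Y(\mathcal I)$. The distinct phases assigned to the intervals of $y$ form a chain. Replace them by the chain of $\mathcal J$ given by (C3). Labels are upward closed, so $y\in Y(\mathcal J)$.

Finally, for each constraint $[\mathcal I,\mathcal J]$, report only whether the label contains a phase of $\mathcal I$. This bit is 1 on $\mathcal I$, and by Lemma 2(a) it is 0 on $\mathcal J$. Applying a fixed function to the readings preserves conflation. ∎

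## VI. The role of noise

A *noisy window sensor* also receives, at each step, a random symbol from a finite set $\Omega$ with $|\Omega|\ge2$. Its reading depends on the last $W$ edges and symbols, and $\mathrm{Sig}(\mathcal I)$ contains the signatures arising from all symbol sequences.

More generally, a *mechanism* assigns to each walk any nonempty set of possible outcomes. Then $\mathrm{Sig}(\mathcal I)$ is the union of these sets over $X(\mathcal I)$. A mechanism may use noise, unbounded memory, and knowledge of the future.

**Theorem 2.**

*(a) An arbitrary designation is satisfied by some noisy window sensor if and only if some preorder on its phases satisfies (C1)–(C3). In particular, noise does not affect feasibility when there are no bare cycles.*

*(b) Suppose all itineraries are routines and no cover is a bare cycle. If any mechanism satisfies $\Delta$, then a noise-free window sensor does.*

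*Proof.* (a) A noisy sensor is a noise-free sensor for the world graph with edge set $E\times\Omega$. In that world each $X(C)$ becomes $X(C)\times\Omega^{\mathbb Z}$, and every phase is flexible. Conditions (C1)–(C3) are unchanged and (C4) is vacuous. Apply Theorem 1.

(b) Let $\preceq$ be generated by the inclusions $X(C)\subseteq X(D)$ and the conflation constraints. It satisfies (C1) and (C3). For the given mechanism, $C\preceq D$ implies $\mathrm{Sig}(C)\subseteq\mathrm{Sig}(D)$, so (C2) holds.

A generating step into a bare cycle $R$ must be an inclusion. Flexible phases have infinitely many walks, so this step comes from a bare cycle with the same orbit. By induction, $C\preceq R$ implies $X(C)=X(R)$. Any phase meeting $C$ contains this orbit, which gives (C4). Apply Theorem 1. ∎

**Example.** The isolation hypothesis of Theorem 1 cannot be dropped. Take one vertex with loops $a,b,c$. Let $\mathcal I$ allow the walks whose factors lie in $a^*b^*c^*$. Let $\mathcal J$ further require an even number of $b$'s between an $a$ and a $c$. Impose $(\mathcal I,\mathcal J)$, $[a^\infty,b^\infty]$ and $[b^\infty,c^\infty]$. Relating phases with the same walks gives a cover order, so a noisy sensor exists.

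Consider a noise-free sensor with window $W$ that satisfies the two discrimination constraints. For $j\ge W$, it maps $a^\infty b^jc^\infty$ to
$$\hat a^\infty\, w\,\hat b^{\,j-W+1}\,w'\,\hat c^\infty,$$
where $\hat a\ne\hat b\ne\hat c$ and $w,w'$ do not depend on $j$. This signature determines $j$, even up to shift. So the infinitely many odd $j\ge W$ cannot be covered by even $j\ge W$. Since $\mathcal J$ has only finitely many other orbits, conflation fails.

Conflation says that a covering walk is possible, and says nothing about its likelihood. For mutual conflation of routines, the noise-free sensor also gives a statistical guarantee.

**Proposition 1.** *Fix a designation with a cover order, and $0<\theta<1$. Let the agent follow a routine $D$ of the designation at random, taking each available transition with conditional probability at least $\theta$ given the past of its run. There is $c>0$ such that, for all large $m$, each reading of the sensor of Section V-C equals ${\uparrow}\{D\}$ except with probability at most $e^{-cm}$.*

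*Consequently, for two such routines conflated in both directions, the distributions of any $T$ readings are within total variation distance $2Te^{-cm}$.*

*Proof.* For a bare cycle the reading is always ${\uparrow}\{D\}$, so let $D$ be flexible. By (L1)–(L3) and Lemma 6, the reading is ${\uparrow}\{D\}$ unless the window contains

1. a message,
2. a word of length $2N$ with a period less than $N$, or
3. a word of length $\lfloor N/n^2\rfloor$ that avoids $u_D$.

Among any $n$ consecutive transitions of $D$, one leaves a state that offers a choice. So a prescribed word of length $\ell$ comes next with conditional probability at most $(1-\theta)^{\lfloor\ell/n\rfloor}$.

For event 1, there are at most $n2^nN$ messages, each of length at least $m$. For event 2, once the period is fixed, the first $N$ letters prescribe the next $N$. For event 3, from any state, $u_D$ is read within $n+P$ steps with probability at least $\theta^{n+P}$. So at a given position each event has probability exponentially small in $m$. The window has length $O(m^2)$, and a union bound proves the first claim.

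Mutual conflation of $D$ and $D'$ gives ${\uparrow}\{D\}={\uparrow}\{D'\}$ by (C3). A union bound over the $T$ readings proves the second claim. ∎

## VII. Complexity

### A. Window sensors

**Lemma 11.** *The existence of a cover order is in $\Sigma_2^P$, and it is decidable in polynomial time for routines. Both statements remain true if (C4) is omitted.*

*Proof.* Guess the preorder. Conditions (C1), (C2) and (C4) take polynomial time by Lemmas 4 and 5. For (C3), quantify universally over chains without repetition, which have length at most $n$. Search for a matching chain by dynamic programming.

For routines, (C3) just says that $\mathcal I\preceq\mathcal J$ for each conflation constraint. Conditions (C1), (C3), (C4) and transitivity are then closure rules, and the least preorder obeying them is computable in polynomial time. Condition (C2) passes to smaller preorders, so it suffices to test this one. ∎

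The least preorder does not depend on the discrimination constraints. So, for a fixed set of routines, there is no trade-off among them: one window sensor satisfies all the discrimination constraints that window sensors can satisfy individually under the given conflation constraints.

**Lemma 12.** *The existence of a cover order is $\Sigma_2^P$-hard, even with one conflation constraint and no bare cycles.*

*Proof.* Deciding $\exists\xi_1\dots\xi_k\,\forall\xi_{k+1}\dots\xi_r\;\psi$, with $\psi$ in disjunctive normal form, is $\Sigma_2^P$-complete [19]. Assume that no term is contradictory.

The world graph has one vertex. An *activity* is a one-state itinerary with two loops of its own. Introduce activities $T_i,F_i$ for $i\le r$, and $V_i$ for $i\le k$. Discriminate every pair of distinct activities except the pairs $\{V_i,T_i\}$ and $\{V_i,F_i\}$.

A *layered* itinerary has $r$ layers of copies of activities. Each copy leads to each copy in the next layer by a transition on a new letter. Let $\mathcal I$ have $i$th layer $\{V_i\}$ for $i\le k$, and $\{T_i,F_i\}$ otherwise. Let $\mathcal J$ be a disjoint union of layered itineraries, one for each term, whose $i$th layer holds those of $T_i,F_i$ consistent with the term. Impose $(\mathcal I,\mathcal J)$.

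Suppose there is a cover order. By (C1), copies of an activity are equivalent. By (C2), distinct activities are comparable only within the excepted pairs, and $V_i$ lies below at most one of $T_i,F_i$. For $i\le k$, set $\xi_i$ true exactly when $V_i\preceq T_i$. Each assignment of the other variables picks a chain through all layers of $\mathcal I$. The chain given by (C3) spells the combined assignment inside one term's itinerary, so that term is satisfied.

Conversely, take a winning assignment of $\xi_1,\dots,\xi_k$. Make copies equivalent, and put each $V_i$ below its chosen value. Phases meet only when they are copies of one activity, so (C1) and (C2) hold. Every chain of $\mathcal I$ without repetition is a subsequence of a chain through all layers, and a satisfied term supplies (C3). ∎

**Theorem 3.** *WSD is $\Sigma_2^P$-complete, and so is its noisy version on arbitrary designations. For routines, both are decidable in polynomial time, and a sensor can be constructed in polynomial time whenever one exists.*

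*Proof.* Combine Theorems 1 and 2(a) with Lemmas 11 and 12. A bare cycle that is a routine is automatically isolated. ∎

### B. Memoryless sensors

Restricting to routines does not by itself make the problem easy. To see this, consider hardware without memory.

A *placement* assigns to each edge $e$ a word $h(e)$, possibly empty, over any finite alphabet. The word lists the events triggered by the beams along that edge. The signature of a walk is the concatenation of these words, up to re-indexing. A sensor selection in the sense of [1] is a placement with $|h(e)|\le1$, determined by a subset of a catalog.

**Lemma 13.** *Sensor selection is PSPACE-hard for routines.*

*Proof.* We reduce from inclusion of nondeterministic automata $\mathcal A,\mathcal B$ [20], taken trim, with one initial state each and nonempty languages. In each, add transitions on a new letter $\#$ from the accepting states to the initial state. The world graph consists of the two transition graphs and two loops bearing new letters. Each of these four parts is a routine.

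The catalog has one sensor, which reports the letter of each edge. Discriminating the two loops forces it to be selected. Conflate the first graph with the second.

If this constraint holds, the signatures $(\#w)^\infty$ show that $L(\mathcal A)\subseteq L(\mathcal B)$. Conversely, every finite path of the first graph extends to one labelled $\#w_1\#\cdots\#w_j\#$ with all $w_i\in L(\mathcal A)$. So language inclusion implies conflation. ∎

**Theorem 4.** *It is undecidable whether a designation of routines is satisfied by some placement. No computable function of the instance bounds the least total length $\sum_e|h(e)|$ of a satisfying placement.*

*Proof.* Consider finite systems in positive integers $a_0=1,a_1,\dots,a_k$, with equations of the forms
$$a_i+a_j=a_l,\qquad \operatorname{lcm}(a_i,a_j)=a_l.$$
The identities $\operatorname{lcm}(a,a+1)=a^2+a$ and $(a+b)^2=a^2+2ab+b^2$ express multiplication. So solvability is undecidable, by the negative solution of Hilbert's tenth problem [21].

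Take one vertex with loops $s,e_0,\dots,e_k$. First impose
$$[(se_0)^\infty,\,s^\infty],\qquad(\{e_0,\dots,e_k\}^{\mathbb Z},\,e_0^\infty),\qquad[(se_0)^\infty,\,e_0^\infty].$$
The first constraint makes $h(e_0)$ nonempty. Let $\rho$ be its primitive root. Apply the second constraint to $e_i^\infty$ and to $e_0^\infty e_ie_0^\infty$. Since $\rho$ occurs in $\rho^\infty$ only at multiples of $|\rho|$, we get $h(e_i)=\rho^{\ell_i}$ with $\ell_i\ge1$. The third constraint gives $\sigma:=h(s)\notin\rho^*$, and so $\rho\sigma\ne\sigma\rho$.

For a word $w$ over the $e_i$, let $\mathrm{val}(w)$ be the sum of the corresponding $\ell_i$. For a nonempty regular language $L\subseteq\{e_0,\dots,e_k\}^+$, form a routine $\langle L\rangle$ from its trim deterministic automaton by adding $s$-transitions from the accepting states to the initial state.

*Claim.* For nonempty $w$, the signature of $(sw)^\infty$ lies in $\mathrm{Sig}(\langle L\rangle)$ if and only if $\mathrm{val}(w)\in\mathrm{val}(L)$.

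Sufficiency is clear. For necessity, call a position of a signature a *defect* if its letter differs from the letter $|\rho|$ places later. A bi-infinite product of words $\sigma\rho^{n_j}$, with $n_j\ge1$, splits into segments $\rho\sigma\rho^{n_j-1}$. The defects in each segment are exactly the $d\ge1$ positions at which $\rho\sigma$ and $\sigma\rho$ differ. Hence the distance from a defect in segment $j$ to the $d$th following defect is $|\sigma|+n_j|\rho|$.

A walk with an infinite $s$-free tail has a signature with an infinite tail free of defects, so it cannot match $(sw)^\infty$. Every other walk of $\langle L\rangle$ gives a product as above with all $n_j\in\mathrm{val}(L)$. Comparing distances between defects gives $n_j=\mathrm{val}(w)$. This proves the claim.

Thus conflating $(sw)^\infty$ with $\langle L\rangle$ asserts $\mathrm{val}(w)\in\mathrm{val}(L)$, and discriminating them asserts the negation. Use such constraints to assert:

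- $\ell_i\in\mathrm{val}(e_0^+)$ for each $i$;
- $\mathrm{val}(e_ie_j)=\ell_l$ for each sum equation;
- $\ell_l\in\mathrm{val}(e_i^+)$, $\ell_l\in\mathrm{val}(e_j^+)$ and $\ell_l\notin\mathrm{val}(e_i^+e_j^+)$ for each lcm equation.

The last three assertions say that $\ell_l$ equals $M=\operatorname{lcm}(\ell_i,\ell_j)$. Indeed, any larger common multiple $qM$ equals $M+(q-1)M$, and is excluded. And if $M=f\ell_i+g\ell_j$ with $f,g\ge1$, then $f\ell_i$ would be a smaller common multiple.

A satisfying placement therefore yields the solution $a_i=\ell_i/\ell_0$. Conversely, a solution yields the satisfying placement $h(s)=1$, $h(e_i)=0^{a_i}$. A computable bound on the total length would bound the $a_i$, and so would decide solvability. ∎

Without conflation constraints, one distinct event per edge works whenever any placement does. The uncomputable growth in hardware is thus due to privacy.

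Theorem 4 also holds for the finite walks and accepting automata of [1]. There, conflate $\{e_0e_i\}$ with $\{e_ie_0\}$ and discriminate $\{e_i\}$ from the empty walk, which forces $h(e_i)\in\rho^+$. The assertions above then become constraints between $\{w\}$ and $L$ directly.

## VIII. Conclusion and future works

For long-run safety itineraries whose bare cycles are isolated, window sensors can reconcile verification with privacy exactly when a cover order exists. With noise, conditions (C1)–(C3) settle every instance. For routines, the choice of hardware decides the difficulty: selection is PSPACE-hard, memoryless placement is undecidable, and window design is polynomial.

Several questions remain open. We do not know whether noise-free design is decidable when bare cycles occur inside longer chains. Theorem 1 does not cover finite walks with accepting states, and it assumes that the sensor sees the edges themselves. The window bound is a polynomial of high degree, which we have not tried to reduce. Finally, our guarantee for one-directional conflation concerns only which walks are possible, and it would be valuable to know the best statistical guarantee in that case.
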